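# Rate-optimal inference beyond root-$n$ in independent component models with nonsmooth sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the independent component model $X=\Lambda Z+\mu$, signed-rank and other semiparametric methods estimate the mixing matrix at rate $n^{-1/2}$ when the source densities have finite Fisher information. We determine what can be achieved when the densities are unknown and nonsmooth. If a source density has $L^2$ modulus of continuity of order $h^s$, $0<s<1$, the minimax rate for the corresponding row of $\Lambda^{-1}$ is $n^{-3/(4s+2)}$ for $s>1/4$, $(n\sqrt{\log n})^{-1}$ for $s=1/4$, and $n^{-2/(4s+1)}$ for $s<1/4$. These rates are polynomially faster than root-$n$ and polynomially slower than the testing rate for a known density. We construct one estimator that attains them for all $s$. The same estimator attains the known-density rate, with no logarithmic loss, when the dominant irregularities are finitely many jumps, poles, zeros or cusps. In the regular case it coincides, with probability tending to one, with the signed-rank estimator of Ilmonen and Paindaveine. The new rates require no symmetry, no shape constraint and no moment beyond the second.

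## 1. Introduction

In the *independent component* (IC) model, one observes $n$ independent copies of the $p$-vector
$$X=\Lambda Z+\mu ,\tag{1.1}$$
where $\Lambda$ is invertible and the *sources* $Z_1,\dots,Z_p$ are independent, with unknown densities $g_1,\dots,g_p$. Recovering the sources amounts to estimating the rows of $\Lambda^{-1}$. If at most one source is Gaussian, these rows are identified up to order and scale [6], and the identified part of $\Lambda$ can be encoded in a normalized matrix $L=\Pi(\Lambda)$.

Ilmonen and Paindaveine [14, Theorem 4.1] constructed one-step signed-rank estimators of $L$ that are root-$n$ consistent, asymptotically normal, and semiparametrically efficient at a chosen reference density. Their sources are symmetric, with finite variances and absolutely continuous densities of finite Fisher information. Hallin and Mehta [12] removed the symmetry assumption. Chen and Bickel [5] attain the efficiency bound without a reference density, under additional smoothness conditions. See also [19] for nonparametric likelihood methods and [1] for minimax rates in large dimension.

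Finite Fisher information is what makes root-$n$ the right rate. For a *known* density with singularities, faster rates in location models are classical [13]. In IC models, bounded supports have been exploited algorithmically [21]. For *unknown* densities, faster rates have recently been studied in location and regression models [7, 8, 16, 22]. In particular, Compton and Valiant [8] showed that the known-density testing rate is attainable, up to logarithms, for mixtures of symmetric log-concave densities with a common center, but not for all symmetric unimodal densities. We know of no result, in any of these models, that gives the optimal rate as a function of the roughness of an otherwise unrestricted density.

This paper provides that rate in the IC model. For a source of roughness $s\in(0,1)$, in the sense of Section 2.2, it is
$$
\rho_n(s):=\begin{cases}
n^{-3/(4s+2)}, & 1/4<s<1,\\
(n\sqrt{\log n})^{-1}, & s=1/4,\\
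n^{-2/(4s+1)}, & 0<s<1/4 .
\end{cases}\tag{1.2}
$$
The lower bound already holds for symmetric, compactly supported sources. If the density were known, the hypotheses used in this bound could be separated at distance $n^{-1/(2s)}$. Thus, unlike in the regular model, not knowing the density changes the exponent. This loss disappears when the irregularity is concentrated at finitely many unknown points. One estimator achieves the optimal rate in both situations and retains the conclusions of [14, Theorem 4.1] under the assumptions made there.

Several ingredients are borrowed. Our preliminary estimator is a variant of the characteristic function method of [4, 11]. Our first criterion is a smoothed version of the quadratic Rényi contrast, which need not separate sources in general [18]; weighted spectral criteria also appear in shift estimation [9]. Our second criterion follows wavelet maxima across scales, as in [17]. Comparing square roots of interval counts is in the spirit of [8]. The lower bound uses priors with random signs, as in [2, 15].

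Section 2 describes the model and the two classes of densities. Section 3 gives lower bounds through a testing problem. Section 4 defines the estimator and states the main result, Theorem 4.1, and Section 5 gives examples. Technical results are collected in Appendix A and all proofs in Appendix B.

## 2. The model, nonsmooth densities and invariance arguments

### 2.1. The model

Fix $p\ge2$. A univariate density is *standardized* if it has mean zero and variance one. Let $\mathcal F$ be the set of densities $g(z)=\prod_rg_r(z_r)$ with standardized marginals, at most one of which is Gaussian. We write $G_r$ and $\varphi_r$ for the distribution function and the characteristic function of $g_r$. The observations are $X^i=\Lambda Z^i+\mu$, $i=1,\dots,n$, where the $Z^i$ are i.i.d. with density $g\in\mathcal F$.

Let $e_r$ be the $r$th canonical basis vector, and let $c_{-r}$ be the vector $c$ without its $r$th entry. The error made in recovering source $r$ by $w'X$ is
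$$d_r(w):=|c_{-r}|/|c_r|,\qquad c=\Lambda'w .$$
Suppose that the rows $\hat w_r'$ of a matrix $\hat W$ satisfy $\max_rd_r(\hat w_r)=O_{\rm P}(\varepsilon_n)$ with $\varepsilon_n\to0$. Then $\Pi(\hat W^{-1})-L=O_{\rm P}(\varepsilon_n)$ at every $\Lambda$ where the normalization $\Pi$ of [14] is continuously differentiable.

Uniform statements refer to a set $\mathcal K\subset\mathcal F$ that is compact for weak convergence. Examples are a singleton, and the set of all $g$ whose marginals are bounded by $B$ and supported in $[-B,B]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$ and on the density or class under consideration.

### 2.2. Two classes of nonsmooth densities

For a density $f$ with characteristic function $\varphi$, put
$$J_f(T):=\int_{|t|\le T}t^2|\varphi(t)|^2\,dt .$$
This is bounded in $T$ if $f$ has finite Fisher information. For $s\in(0,1)$ and $B\ge1$, the class $\mathcal R(s,B)$ of densities of *roughness* $s$ consists of the standardized $f$ such that
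$$J_f(T)\ge T^{2-2s}/B\qquad\text{for all }T\ge B. \tag{2.1}$$
The condition is one-sided, and it says nothing about where $f$ is irregular.

The second class is modeled on the singularities studied in [13]. For $\alpha\in(0,2)$, let $\mathcal S(\alpha)$ consist of the standardized $f$ for which a finite nonempty set $\mathcal T$ has the following properties.

**(S1)** At each $\tau\in\mathcal T$, $f(\tau+x)=\kappa_0+(\kappa_\pm+o(1))|x|^\beta$ as $x\to0\pm$. The constants may depend on $\tau$ and are of one of three types:

- a *jump*: $\kappa_0=\beta=0$, $\kappa_+\ne\kappa_-$ and $\alpha=1$;
- a *pole* or *zero*: $\kappa_0=0$, $0<|\beta|<1$, $(\kappa_+,\kappa_-)\neq0$ and $\alpha=1+\beta$;
- a *cusp*: $\kappa_0>0$, $0<\beta<1/2$, $(\kappa_+,\kappa_-)\ne0$ and $\alpha=1+2\beta$.

**(S2)** In a punctured neighborhood of each $\tau\in\mathcal T$, $\sqrt f$ is locally absolutely continuous and $|(\sqrt f)'(\tau+x)|\lesssim|x|^{(\alpha-3)/2}$.

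**(S3)** For every $\varepsilon>0$, $\int_{\operatorname{dist}(x,\mathcal T)>\varepsilon}(\sqrt{f(x+h)}-\sqrt{f(x)})^2dx=o(|h|^\alpha)$ as $h\to0$.

Condition (S3) allows arbitrary weaker irregularities away from $\mathcal T$. The next result relates both classes to moduli of continuity (see Appendix B for a proof).

**Lemma 2.1.** *(i) Let $f$ be standardized, and put $\omega_f(h):=\sup_{|y|\le h}\|f(\cdot+y)-f\|_2$. If $C^{-1}h^s\le\omega_f(h)\le Ch^s$ on $(0,1]$, then $f\in\mathcal R(s,B)$ for some $B=B(s,C)$. (ii) If $f\in\mathcal S(\alpha)$, then $\int(\sqrt{f(x+h)}-\sqrt{f(x)})^2dx\lesssim|h|^\alpha$ for all $h$.*

### 2.3. Invariance and convolution arguments

Let $\bar X,S_X$ and $\bar Z,S$ be the empirical means and covariance matrices of the $X^i$ and the $Z^i$. Put $Y^i:=S_X^{-1/2}(X^i-\bar X)$. For a unit vector $u$, the vector $c(u):=\Lambda'S_X^{-1/2}u$ satisfies
$$u'Y^i=c(u)'(Z^i-\bar Z),\qquad c(u)'Sc(u)=1,\qquad |u-v|=|S^{1/2}(c(u)-c(v))| .\tag{2.2}$$
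Our target is the unit vector $u_r^\circ$ for which $c(u^\circ_r)=a^\circ e_r$, where $a^\circ:=S_{rr}^{-1/2}$. By (2.2), all arguments below can be written in terms of the $Z^i$, so they are uniform in $(\mu,\Lambda)$.

When $c_r\neq0$, the law of $c'Z$ is a convolution of the law of $c_rZ_r$, so mixing can only make a projection smoother. We measure this through characteristic functions and through
$$D_\ell(G;x):=\Big(\sqrt{G(x+\ell)-G(x)}-\sqrt{G(x)-G(x-\ell)}\Big)^2 ,$$
defined for a distribution function $G$ and $\ell>0$. The map $(y,z)\mapsto(\sqrt y-\sqrt z)^2$ is convex. Hence, if $a:=c_r>0$, the distribution function $G_c$ of $c'Z$ satisfies
$$D_\ell(G_c;x)\le \mathrm E\,D_{\ell/a}\big(G_r;(x-c_{-r}'Z_{-r})/a\big).\tag{2.3}$$

## 3. Hypothesis testing

Take $\mu=0$, and consider testing
$$\mathcal H_0:\Lambda=I_p\qquad\text{against}\qquad\mathcal H_1:\Lambda=\Lambda_h:=I_p+he_1e_2' .$$
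Any other null value reduces to $I_p$ by a linear transformation of the data.

Fix bounded standardized densities $g_2,\dots,g_p$, at most one of them Gaussian, with $g_2$ compactly supported. Let $\mathcal G(s,B)$ be the set of $g$ with these marginals and with $g_1\in\mathcal R(s,B)$ symmetric, bounded by $B$ and supported in $[-B,B]$. The following result is proved in Appendix B.

**Theorem 3.1.** *Fix $s\in(0,1)$, and let $B$ be large enough.*

*(i) There is $\eta>0$ such that, for $h=\eta\rho_n(s)$ and all large $n$, the maximal type I and type II error probabilities over $\mathcal G(s,B)$ of any test sum to at least $2/3$.*

*(ii) If $g\in\mathcal G(s,B)$ is known, $h\to0$ and $nh^{2s}\to\infty$, then both error probabilities of the likelihood ratio test tend to zero, uniformly in $g$.*

*(iii) Let $g$ be any element of $\mathcal F$ with $g_1\in\mathcal S(\alpha)$. There is $\eta>0$ such that, for $h=\eta n^{-1/\alpha}$, the error probabilities of any test sum to at least $2/3$, even if $g$ is known.*

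We have $d_1(w)\ge|w_2/w_1|$ under $\mathcal H_0$ and $d_1(w)\ge|w_2/w_1+h|$ under $\mathcal H_1$. In cases (i) and (iii), every estimator $\hat w$ therefore satisfies
$$\sup\ \mathrm P\big[d_1(\hat w)\ge h/2\big]\ge1/3,\tag{3.1}$$
where the supremum is over the distributions in the two hypotheses. Since $\Pi(\Lambda_h)=\Lambda_h$, the same bound holds for the error in estimating $L_{12}$.

## 4. Point estimation

One-step estimators rely on a linear expansion of a score over root-$n$ neighborhoods. Here there is no score, and the scale of the final error is unknown. We therefore use a sequence of steps of geometrically decreasing size. Steps that are too small to be informative have a small total length, so no stopping rule is needed. All maximizers and minimizers below are arbitrary measurable selections.

### 4.1. Multistep estimators

Let $\hat\varphi$ be the empirical characteristic function of the $Y^i$. The preliminary estimators $\tilde u_1',\dots,\tilde u_p'$ are the rows of a minimizer of
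$$\Xi_n(O):=\sup_{t\in\mathbb R^p}(1+|t|)^{-p-1}\Big|\hat\varphi(O't)-\prod_{r=1}^p\hat\varphi(t_ro_r)\Big|$$
over orthogonal matrices $O$ with rows $o_r'$. The order and signs of the sources are not identified. In stating results, we choose them so that the matrix with rows $c(\tilde u_r)'$ is closest to $I_p$.

**Proposition 4.1.** *Uniformly over $g\in\mathcal K$, $\max_r|\tilde u_r-u_r^\circ|=O_{\rm P}(n^{-1/2})$.*

Put $\delta_j:=2^{-j}/\log n$ and $N:=\lceil\log^2n\rceil$. Given criteria $Q_\delta$ on a set $\Theta$ and a starting value $\theta_0$, the *multistep estimator* is $\theta_N$, where
$$\theta_{j+1}\in\arg\max\{Q_{\delta_j}(\theta):\theta\in\Theta,\ |\theta-\theta_j|\le2\delta_j\}.\tag{4.1}$$

We use (4.1) with two criteria. The first is defined on the unit sphere by
$$Q^{\rm R}_\delta(u):=\int m_\delta(t)|\hat\varphi(tu)|^2dt,\qquad m_\delta(t):=(1+\delta^{2/3}|t|)^{-\gamma}(1+\delta|t|)^{-2p},$$
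where
$$\gamma:=\begin{cases}2,&\delta>(\log n)/n,\\ 3/2,&1/(n\log n)\le\delta\le(\log n)/n,\\ 0,&\delta<1/(n\log n).\end{cases}$$
Let $\hat u_r^{\rm R}$ be the resulting estimator, started at $\tilde u_r$. The weights do not involve $s$. This is possible because the relevant bandwidth is $n^{-1/(2s+1)}=\rho_n(s)^{2/3}$ for every $s>1/4$, and $\rho_n(s)$ itself for every $s<1/4$.

The second criterion is defined for unit vectors $u$ and $x\in\mathbb R$ by
$$Q_\delta^{\rm S}(u,x):=\Big|\frac1n\sum_{i=1}^n\psi\Big(\frac{u'Y^i-x}{\delta/8}\Big)\Big|,\qquad\psi(y):=y(1-y^2)_+ .$$
Let $\hat F_u$ be the empirical distribution function of the $u'Y^i$, put $\ell_0:=\delta_0^2$, and let $\tilde x_r$ maximize $D_{\ell_0}(\hat F_{\tilde u_r};\cdot)$. Let $\hat u_r^{\rm S}$ be the $u$-component of the multistep estimator started at $(\tilde u_r,\tilde x_r)$.

Write $\mathcal K_r(s,B)$ for the set of $g\in\mathcal K$ with $g_r\in\mathcal R(s,B)$ and all marginals bounded by $B$.

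**Proposition 4.2.** *(i) For $s\in(0,1)$ and $B\ge1$, there is $C$ such that, for all $K\ge1$,*
$$\limsup_{n\to\infty}\ \sup_{g\in\mathcal K_r(s,B)}\mathrm P\big[|\hat u^{\rm R}_r-u_r^\circ|>K\rho_n(s)\big]\le CK^{-1/4}.$$
*(ii) If $g\in\mathcal F$ and $g_r\in\mathcal S(\alpha)$, then $|\hat u_r^{\rm S}-u_r^\circ|=O_{\rm P}(n^{-1/\alpha})$.*

### 4.2. Data-driven choice of the estimator

It remains to decide whether to refine $\tilde u_r$, and with which criterion. Put
$$\hat I_r:=\int_{|x|\le1/\ell_0}D_{\ell_0}(\hat F_{\tilde u_r};x)\,dx ,$$
and call row $r$ *flagged* if $\hat I_r>\ell_0^3\log(1/\ell_0)$. Since $\int D_\ell\le2\ell$, for a flagged row we can define $\hat s\ge0$ by $\hat I_r=2\ell_0^{1+2\hat s}$. Set
$$\hat\varepsilon:=n^{-5/(8\hat s+2)},\qquad\hat\ell:=\hat\varepsilon/\log n .$$
The exponent is chosen because it is continuous, decreasing, and satisfies
$$\max\Big\{\frac3{4s+2},\frac2{4s+1}\Big\}<\frac5{8s+2}<\frac1{2s},\qquad0<s<1.\tag{4.2}$$

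Let $\Delta(u,\ell):=\sup_xD_\ell(\hat F_u;x)^{1/2}$, and let $\mathcal U$ be the set of unit vectors within $\delta_0$ of $\tilde u_r$. Consider the condition
$$\sup_{u\in\mathcal U}\Delta(u,\hat\ell)>\frac{\log n}{\sqrt n}+\sup\big\{\Delta(u,\ell):u\in\mathcal U,\ |u-\hat u_r^{\rm S}|>\hat\varepsilon,\ \hat\ell/2\le\ell\le2\hat\ell\big\},\tag{4.3}$$
with $\sup\emptyset:=0$. The *candidate* for a flagged row is $\hat u_r^{\rm S}$ if (4.3) holds, and $\hat u_r^{\rm R}$ otherwise.

Put $\nu_n:=n^{-1/2}\log\log n$. Let $\hat u_r$ be the candidate if row $r$ is flagged and the candidate lies within $\nu_n$ of $\tilde u_r$. In all other cases, let $\hat u_r:=\tilde u_r$. Put $\hat w_r:=S_X^{-1/2}\hat u_r$, and let $\hat W$ have rows $\hat w_r'$.

Finally, let $\check L$ be any estimator intended for the regular model. Set $\hat L:=\check L$ if no row is flagged, and $\hat L:=\Pi(\hat W^{-1})$ otherwise. We can now state the main result (see Appendix B for a proof).

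**Theorem 4.1.** *The estimator above, which does not depend on $s$, $B$, $\mathcal K$ or $\alpha$, has the following properties for every $r$.*

*(i) For $s\in(0,1)$ and $B\ge1$, there is $C$ such that, for all $K\ge1$,*
$$\limsup_{n\to\infty}\ \sup_{\mu,\Lambda}\ \sup_{g\in\mathcal K_r(s,B)}\mathrm P\big[d_r(\hat w_r)>K\rho_n(s)\big]\le CK^{-1/4}.$$

*(ii) If $g\in\mathcal F$ and $g_r\in\mathcal S(\alpha)$, then $d_r(\hat w_r)=O_{\rm P}(n^{-1/\alpha})$.*

*(iii) If $g\in\mathcal F$ and $g_r$ has finite Fisher information for location, then $d_r(\hat w_r)=O_{\rm P}(n^{-1/2})$. If all marginals have this property, then $\mathrm P[\hat L=\check L]\to1$.*

*(iv) For every $g\in\mathcal F$, $d_r(\hat w_r)=O_{\rm P}(n^{-1/2}\log\log n)$.*

For large $B$, the family $\mathcal G(s,B)$ is contained in a set $\mathcal K_1(s,B)$. Moreover, under the hypotheses of Section 3 the rows can be labeled from the data, because $\Lambda\to I_p$. Hence (3.1) and part (i) show that $\rho_n(s)$ is the exact minimax rate. Likewise, the rate in (ii) cannot be improved even when $g$ is known.

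If $\check L$ is the signed-rank estimator of [14], part (iii) transfers to $\hat L$ the asymptotic representation, normality and efficiency obtained in Theorem 4.1 of that paper. The estimators of [5] and [12] can be used in the same way.

## 5. Examples

For small $\varepsilon>0$, consider the density proportional to
$$e^{-x^2/2}\Big(1+\varepsilon\sum_{j\ge1}2^{-js}\cos(2^jx)\Big).\tag{5.1}$$
It is symmetric, continuous and positive. Its characteristic function is a sum of positive Gaussian bumps, and is $\gtrsim2^{-js}$ on $[2^j-1,2^j]$. After standardization, it therefore belongs to some $\mathcal R(s,B)$. For the other densities in the table, (S1)–(S3) follow by direct differentiation. None of these sources is covered by [5], [12] or [14].

| Source density | Index | Rate of $d_r(\hat w_r)$ |
|---|---|---|
| (5.1) | $s=3/4$ | $n^{-3/5}$ |
| (5.1) | $s=1/8$ | $n^{-4/3}$ |
| Mixture of a Gaussian and a uniform | $\alpha=1$ | $n^{-1}$ |
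| Arcsine (sinusoid with uniform phase) | $\alpha=1/2$ | $n^{-2}$ |
| Gamma with shape $\alpha<2$ | $\alpha$ | $n^{-1/\alpha}$ |
| Proportional to $\exp(-\lvert x\rvert^\beta)$, $0<\beta<1/2$ | $\alpha=1+2\beta$ | $n^{-1/(1+2\beta)}$ |

Our results concern rates at fixed $p$. We do not obtain limit laws or sharp constants in the nonregular cases, and we do not study the cost of the optimizations.

## Appendix A: Technical results

For a set $A$ of coordinates, $\partial_A$ denotes one differentiation in each coordinate of $A$.

**Lemma A.1.** *(i) Let $F$ be a random function on a box $\mathcal B\ni0$ with side lengths $l_k$, and assume that all $\partial_AF$ are continuous. Then*
$$\Big\|\sup_{\mathcal B}|F-F(0)|\Big\|_{L^2}\le\sum_{A\ne\emptyset}\Big(\prod_{k\in A}l_k\Big)\sup\big\{\|\partial_AF(t)\|_{L^2}:t\in\mathcal B,\ t_k=0\text{ for }k\notin A\big\}.$$
*(ii) If a standardized density is bounded by $B$, then $1-|\varphi(t)|^2\gtrsim\min(1,t^2)$, with a constant depending only on $B$.*

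**Lemma A.2.** *In (4.1), let $|\theta_0-\theta^\circ|\le\delta_0$ and $\varepsilon>\delta_N$. Suppose that, for each $\delta=\delta_j\ge\varepsilon$,*
$$\sup_{\delta/2<|\theta-\theta^\circ|\le3\delta}Q_\delta(\theta)<\sup_{|\theta-\theta^\circ|\le\delta/2}Q_\delta(\theta).\tag{A.1}$$
*Then $|\theta_N-\theta^\circ|\le5\varepsilon$.*

**Lemma A.3.** *Let $G$ have a standardized density $f$, write $D_\ell=D_\ell(G;\cdot)$, and let $\ell\to0$.*

*(i) If $f$ has finite Fisher information, then $\int D_\ell\lesssim\ell^3$.*

*(ii) If $f\in\mathcal R(s,B)$ and $f\le B$, then $\int_{|x|\le1/(2\ell)}D_\ell\gtrsim\ell^{1+2s}$, uniformly in $f$.*

*(iii) If $f\in\mathcal S(\alpha)$, then $\sup D_\ell\asymp\ell^\alpha$ and $\int_{|x|\le1/(2\ell)}D_\ell\asymp\int D_\ell\asymp\ell^{1+\alpha}$. Moreover, for each $\varepsilon>0$ there is $K$ such that $D_\ell(x)\le\varepsilon\ell^\alpha$ whenever $\ell$ is small and $\operatorname{dist}(x,\mathcal T)\ge K\ell$.*

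**Lemma A.4.** *The following hold with probability tending to one.*

*(i) If $g_r$ has finite Fisher information, row $r$ is not flagged.*

*(ii) Uniformly over $\mathcal K_r(s,B)$, row $r$ is flagged and $\hat s\le s+o(1)$.*

*(iii) If $g_r\in\mathcal S(\alpha)$, row $r$ is flagged, $\hat s=\alpha/2+o(1)$, and $\operatorname{dist}(\tilde x_r/a^\circ,\mathcal T)\lesssim\ell_0$.*

## Appendix B: Proofs

### B.1. Proofs of Lemmas 2.1 and A.1–A.3

*Proof of Lemma 2.1.* (i) Plancherel's identity gives $\|f(\cdot+y)-f\|_2^2=\pi^{-1}\int(1-\cos ty)|\varphi(t)|^2dt$. Averaging over $y\in[0,2/T]$ yields $\int_{|t|>T}|\varphi|^2\lesssim T^{-2s}$ for $T\ge2$. Hence $h^{2s}\lesssim h^2J_f(T)+T^{-2s}$. Take $h=K/T$, with $K$ a large constant and $T\ge K$.

(ii) It suffices to consider small $h$. By (S1), $(\sqrt{f(\tau+x)}-\sqrt{\kappa_0})^2\lesssim|x|^{\alpha-1}$ near zero, so the region $|x-\tau|\le2|h|$ contributes $O(|h|^\alpha)$. By (S2), for a small fixed $\varepsilon$, the region $2|h|<|x-\tau|\le\varepsilon$ contributes $\lesssim h^2\int_{|h|}^\infty x^{\alpha-3}dx\lesssim|h|^\alpha$. Condition (S3) covers the rest. ∎

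*Proof of Lemma A.1.* (i) The fundamental theorem of calculus, applied in each coordinate, gives
$$F(t)-F(0)=\sum_{A\ne\emptyset}\int_{\prod_{k\in A}[0,t_k]}\partial_AF(v_A,0)\,dv_A ,$$
with oriented integrals. Take absolute values, enlarge the domains to the sides of the box, and use Minkowski's inequality.

(ii) Let $V$ be the difference of two independent variables with the given density. Its density is bounded by $B$, and $\mathrm P[|V|\le2]\ge1/2$. For $t\neq0$ and $\varepsilon\le1$, the set of $|x|\le2$ with $\operatorname{dist}(tx,2\pi\mathbb Z)\le\varepsilon\min(1,|t|)$ has length at most $6\varepsilon$. With $\varepsilon=1/(24B)$, we thus have $\operatorname{dist}(tV,2\pi\mathbb Z)>\varepsilon\min(1,|t|)$ with probability at least $1/4$. Now use $1-|\varphi(t)|^2=\mathrm E(1-\cos tV)$. ∎

*Proof of Lemma A.2.* If $|\theta_j-\theta^\circ|\le\delta_j$, the search region in (4.1) contains the ball of radius $\delta_j/2$ about $\theta^\circ$ and is contained in the ball of radius $3\delta_j$. Then (A.1) gives $|\theta_{j+1}-\theta^\circ|\le\delta_{j+1}$. By induction, $|\theta_{j_1}-\theta^\circ|\le\delta_{j_1}$ for the first $j_1$ with $\delta_{j_1}<\varepsilon$. The remaining steps have total length at most $4\delta_{j_1}$. ∎

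*Proof of Lemma A.3.* The triangle inequality in $L^2$ gives
$$D_\ell(x)\le\int_{x-\ell}^x\big(\sqrt{f(y+\ell)}-\sqrt{f(y)}\big)^2dy .\tag{B.1}$$
Integrating in $x$ proves (i).

For (ii), note that $D_\ell(x)\ge\{G(x+\ell)-2G(x)+G(x-\ell)\}^2/(4B\ell)$. The Fourier transform of the expression in braces has modulus $2(1-\cos\ell t)|\varphi(t)|/|t|$. Hence $\int D_\ell\gtrsim\ell^3J_f(1/\ell)\gtrsim\ell^{1+2s}$. Since $D_\ell(x)\le G(x+\ell)-G(x-\ell)$, Chebyshev's inequality shows that $|x|>1/(2\ell)$ contributes only $O(\ell^3)$.

The upper bounds in (iii) follow from (B.1) and Lemma 2.1(ii). For the lower bounds, fix $\tau\in\mathcal T$ and put $\sigma(y):=\kappa_\pm|y|^\beta$ for $\pm y>0$. By (S1), $\ell^{-\alpha}D_\ell(\tau+\ell v)$ converges, locally uniformly in $v$, to a continuous function. This function is positive wherever $\int_v^{v+1}\sigma\ne\int_{v-1}^v\sigma$, which holds at $v=0$ for a jump and at $v=1$ or $v=-1$ otherwise.

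Finally, for a small fixed $\varepsilon_0$, (B.1) and (S2) give $D_\ell(x)\lesssim\ell^3|x-\tau|^{\alpha-3}$ on $2\ell\le|x-\tau|\le\varepsilon_0$. By (S3), $D_\ell=o(\ell^\alpha)$ uniformly at distance more than $\varepsilon_0$ from $\mathcal T$. These two bounds prove the last assertion. ∎

### B.2. Proof of Theorem 3.1

Only $(X_1,X_2)$ matters. Its density is $g_1(x-hv)g_2(v)$, with $h=0$ under $\mathcal H_0$. Write $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2$ is subadditive over products and that $H$ bounds the total variation distance.

**(i)** *The prior.* Let $q$ be a smooth, symmetric, compactly supported standardized density that equals a constant $q_0>0$ on $[-1,1]$. A slightly smoothed and rescaled uniform density will do. Its Fisher information is finite, since $q'^2\le2q\sup|q''|$.

Let $\chi$ be a compactly supported $C^1$ orthonormal wavelet that is orthogonal to polynomials of degree at most two [10], and put $\chi_{jk}(x):=2^{j/2}\chi(2^jx-k)$. For indices $I=(j,k)$ with support in $[0,1]$, the even functions $\chi_I^*(x):=(\chi_{jk}(x)+\chi_{jk}(-x))/\sqrt2$ are orthonormal.

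Let $j_*$ be the least integer with $2^{j_*}\ge n^{1/(2s+1)}$, and put $\vartheta_I:=\varepsilon2^{-j(s+1/2)}$. Define
$$q_*:=q+\sum\vartheta_I\chi_I^*,$$
where the sum is over indices with $0\le j<j_*$ and $\operatorname{supp}\chi_{jk}\subset[0,1/4]$.

Split $[1/2,3/4)$ into cells $\mathcal C$ of length $K_02^{-j_*}$, where $K_0$ is a large fixed power of two. Let $\mathcal I_{\mathcal C}$ be the set of indices with $j\ge j_*$ and $\operatorname{supp}\chi_{jk}$ in the middle half of $\mathcal C$. It has $\asymp2^{j-j_*}$ elements at level $j$. The prior is the law of
$$g_1=q_*+\sum_{\mathcal C}\zeta_{\mathcal C}\sum_{I\in\mathcal I_{\mathcal C}}\xi_I\vartheta_I\chi_I^*,$$
where the $\zeta_{\mathcal C}$ are Bernoulli$(1/2)$, the $\xi_I$ are uniform signs, and all are independent.

The level-$j$ part of $g_1-q$ has supremum norm $\lesssim\varepsilon2^{-js}$, and its derivative has supremum norm $\lesssim\varepsilon2^{j(1-s)}$. For a small fixed $\varepsilon$, it follows that $|g_1-q|\le q_0/2$, that $g_1$ is a symmetric standardized density, and that $\omega_{g_1}(y)\lesssim y^s$.

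Since $\chi$ has compact support and integral zero, the Cauchy–Schwarz inequality gives $\sum_k\langle g_1,\chi_{jk}\rangle^2\lesssim\omega_{g_1}(2^{-j})^2$. With prior probability tending to one, at least a quarter of the $\zeta_{\mathcal C}$ equal one. The left-hand side is then $\gtrsim2^{-2js}$ for all $j$ above a fixed level, so that $\omega_{g_1}(y)\asymp y^s$ on $(0,1]$. By Lemma 2.1, the prior mass of $\mathcal G(s,B)$ tends to one for large $B$.

*Poissonization.* We may replace the sample by a Poisson process with intensity $2ng_1(x-hv)g_2(v)$, since this process contains $n$ i.i.d. observations with probability tending to one. It suffices to show that its mixture laws under $\mathcal H_0$ and $\mathcal H_1$ satisfy $\limsup H^2\lesssim\eta$ for $\eta\le1$.

In all three cases of (1.2), $h\le\eta n^{-3/(4s+2)}=o(2^{-j_*})$. As $g_2$ has compact support, shifting by $hv$ keeps every random perturbation within its cell. Both mixture laws therefore factorize over the strips $\{|x|\in\mathcal C\}$ and the remaining region.

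On the remaining region, the intensity is the deterministic function $2nq_*(x-hv)g_2(v)$. The squared Hellinger distance between Poisson laws is at most that between their intensities, and $q_*$ has Fisher information $\lesssim2^{2j_*(1-s)}$. This region thus contributes
$$\lesssim nh^22^{2j_*(1-s)}\asymp h^2n^{3/(2s+1)}\le\eta^2 .$$

*One strip.* Use as reference the Poisson law with intensity $2nq_0g_2(v)$ on the strip. Write $\chi^*_{I,h}(x,v):=\chi_I^*(x-hv)$, and take inner products in $L^2(dx\,g_2(v)dv)$. Let $\mathcal L_h$ be the likelihood ratio given $\zeta_{\mathcal C}=1$, averaged over the signs. The full mixture has likelihood ratio $(1+\mathcal L_h)/2\ge1/2$. The strip therefore contributes at most $\mathrm E(\mathcal L_h-\mathcal L_0)^2/8$.

The likelihood ratios of two intensities $2n(q_0+f)g_2$ and $2n(q_0+\tilde f)g_2$ have expected product $\exp(2n\langle f,\tilde f\rangle/q_0)$. Put $t_I:=2n\vartheta_I^2/q_0$, let $\tilde\xi$ be an independent copy of $\xi$, and set
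$$A_h:=\sum_{I,I'\in\mathcal I_{\mathcal C}}\sqrt{t_It_{I'}}\,\xi_I\tilde\xi_{I'}\langle\chi^*_{I,h},\chi^*_{I',0}\rangle,\qquad\text{so that}\quad A_0=\sum_It_I\xi_I\tilde\xi_I .$$
These series converge boundedly, because $\sum_{I\in\mathcal I_{\mathcal C}}t_I\lesssim n2^{-j_*(2s+1)}\le1$. Translation invariance gives $\mathrm E\mathcal L_h^2=\mathrm E\mathcal L_0^2$. Hence, by convexity of the exponential,
$$\mathrm E(\mathcal L_h-\mathcal L_0)^2=2\mathrm E(e^{A_0}-e^{A_h})\le2\mathrm E\big[e^{A_0}(A_0-A_h)\big].$$

Changing the signs of $\xi_I$ and $\tilde\xi_I$ together shows that $\mathrm E[e^{A_0}\xi_I\tilde\xi_{I'}]=0$ for $I\ne I'$. For $I=I'$, this expectation equals $\tanh(t_I)\,\mathrm Ee^{A_0}\lesssim t_I$. Consequently,
$$\mathrm E(\mathcal L_h-\mathcal L_0)^2\lesssim\sum_{I\in\mathcal I_{\mathcal C}}t_I^2\|\chi^*_{I,h}-\chi^*_{I,0}\|^2\lesssim\sum_{I\in\mathcal I_{\mathcal C}}t_I^2\min(1,4^jh^2).$$

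*Summation.* All strips together contribute at most a constant times
$$n^2\sum_{j\ge j_*}2^{-j(4s+1)}\min(1,4^jh^2)\lesssim\begin{cases}h^2n^{3/(2s+1)},&s>1/4,\\ n^2h^2\log(1/h),&s=1/4,\\ n^2h^{4s+1},&s<1/4.\end{cases}$$
For $h=\eta\rho_n(s)$ and large $n$, each bound is $\lesssim\eta$. This proves (i).

**(ii)** For one observation, and a small constant $\varepsilon$,
$$H^2\ge\frac1{4B}\iint\{g_1(x-hv)-g_1(x)\}^2g_2(v)\,dx\,dv\asymp\int|\varphi_1(t)|^2\{1-\operatorname{Re}\varphi_2(ht)\}\,dt\gtrsim h^2J_{g_1}(\varepsilon/h).$$
By (2.1), this is $\gtrsim h^{2s}$. The affinity $(1-H^2/2)^n$, which bounds the sum of the errors, tends to zero.

**(iii)** Lemma 2.1(ii) gives $H^2\lesssim h^\alpha\mathrm E|Z_2|^\alpha\le h^\alpha$ for one observation. For the whole sample, $H^2\lesssim\eta^\alpha$. ∎

### B.3. Proofs of Proposition 4.1 and Lemma A.4

*Proof of Proposition 4.1.* By compactness, it suffices to argue along sequences $g^{(n)}$ that converge weakly to some $g\in\mathcal K$. All variances equal one, including in the limit. Hence the squared sources are uniformly integrable, and $S\to I_p$ in probability. Independence gives $S_{rk}=O_{\rm P}(n^{-1/2})$ for $r\ne k$. The joint characteristic functions $\varphi^{(n)}$ have uniformly bounded second derivatives, so they and their gradients converge locally uniformly to $\varphi$ and $\nabla\varphi$.

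For a matrix $M$ with rows $m_r'$, put
$$F^{(n)}_t(M):=\varphi^{(n)}(M't)-\prod_r\varphi^{(n)}(t_rm_r),\qquad\Xi^{(n)}(M):=\sup_t\frac{|F^{(n)}_t(M)|}{(1+|t|)^{p+1}} .$$
Define $F_t$ and $\Xi$ in the same way from $\varphi$. The functions $\Xi^{(n)}$ are uniformly Lipschitz, vanish on diagonal matrices, and converge to $\Xi$ on bounded sets, uniformly.

Since $\mathrm E\prod_{k\in A}Z_k^2=1$, Lemma A.1(i) shows that the maximal error of the empirical characteristic function of the $Z^i$ over $[-R,R]^p$, $R\ge1$, has $L^2$ norm $\lesssim R^pn^{-1/2}$. Centering multiplies both terms in $\Xi_n$ by the same phase. Summing over dyadic $R$ therefore gives, uniformly in $O$,
$$\Xi_n(O)=\Xi^{(n)}(M)+O_{\rm P}(n^{-1/2}),\qquad M:=OS_X^{-1/2}\Lambda .$$

Here $M$ ranges over all solutions of $MSM'=I_p$. One solution is $S^{-1/2}$, which is within $O_{\rm P}(n^{-1/2})$ of a diagonal matrix. Hence the minimizer satisfies $\Xi^{(n)}(\tilde M)=O_{\rm P}(n^{-1/2})$. An orthogonal $M$ has $\Xi(M)=0$ only if $MZ$ has independent components, and this forces $M$ to be a signed permutation [6]. With our labeling, $\tilde M\to I_p$ in probability.

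We claim that the derivative of $(F_t)_t$ at $I_p$ is injective on matrices $E$ with zero diagonal. For $t$ supported on $\{r,k\}$, the derivative in direction $E$ is
$$E_{rk}t_r\varphi_r(t_r)\varphi_k'(t_k)+E_{kr}t_k\varphi_k(t_k)\varphi_r'(t_r).$$
If it vanishes identically, then $E_{rk}(\log\varphi_k)'(t_k)/t_k=-E_{kr}(\log\varphi_r)'(t_r)/t_r$ for all small nonzero $t_r,t_k$. Both ratios tend to $-1$ at zero. Unless $E_{rk}=E_{kr}=0$, both are therefore identically $-1$ near zero. The two sources then have Gaussian moments and are Gaussian, which is excluded.

Injectivity already holds for finitely many values of $t$. Apply the mean value theorem between $M$ and $\operatorname{diag}M$, and use the convergence of the gradients. For large $n$, this gives $\Xi^{(n)}(M)\gtrsim\|M-\operatorname{diag}M\|$ on a fixed neighborhood of $I_p$. The off-diagonal entries of $\tilde M$ are thus $O_{\rm P}(n^{-1/2})$, and (2.2) completes the proof. ∎

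From now on, fix $r$ and write $u^\circ=u_r^\circ$. Let $\Omega_n$ be the event on which
$$\|S-I_p\|+|\bar Z|\le\varepsilon_n,\qquad\max_{k\ne r}|S_{rk}|\le\nu_n,\qquad|\tilde u_r-u^\circ|\le\nu_n .$$
If $\varepsilon_n\to0$ slowly enough, then $\mathrm P[\Omega_n]\to1$ uniformly over $\mathcal K$. Let $u$ be a unit vector with $|u-u^\circ|\le3\delta_0$, and put $c=c(u)$ and $a=c_r$. Expanding $c'Sc=1$ and using (2.2), we obtain, uniformly on $\Omega_n$,
$$a=1+o(1),\qquad|a-a^\circ|\lesssim\nu_n|c_{-r}|+|c_{-r}|^2,\qquad|u-u^\circ|=(1+o(1))|c_{-r}| .\tag{B.2}$$

*Proof of Lemma A.4.* In each of the three cases, $G_r$ is Hölder continuous. In the first two, $g_r$ is bounded. In the third, Lemma 2.1(ii) gives $|G_r(x+h)-G_r(x)|\lesssim|h|^{\alpha/2}$.

All but a fraction $O_{\rm P}(n^{-1/2})$ of the observations satisfy $|Z^i|\le n^{1/4}$. For these, Proposition 4.1 gives $\max_i|\tilde u_r'Y^i-a^\circ Z_r^i|=O_{\rm P}(n^{-1/4})$. Together with the Dvoretzky–Kiefer–Wolfowitz inequality, this yields, for some $\varepsilon>0$,
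$$\sup_x\big|D_{\ell_0}(\hat F_{\tilde u_r};x)-D_{\ell_0/a^\circ}(G_r;x/a^\circ)\big|=O_{\rm P}(n^{-\varepsilon}).$$
The bound is uniform in case (ii), and it is smaller than every power of $\ell_0$. All assertions now follow from Lemma A.3. ∎

### B.4. Proof of Proposition 4.2

**(i)** We bound the probability that (A.1) fails at a given $\delta=\delta_j$, with $\theta^\circ=u^\circ$. Write $m=m_\delta$ and $m^a(t):=a^{-1}m(t/a)$. For $a\in[1/2,2]$, we have $m^a\asymp m$ and $|\partial_am^a|\lesssim m$. For $b\in\mathbb R^p$ with $b_r=0$, put
$$U(a,b):=\int m^a(t)\hat R(t,b)\,dt,\qquad\hat R(t,b):=\frac1{n(n-1)}\sum_{i\ne i'}e^{\mathrm it(e_r+b)'(Z^i-Z^{i'})}.$$
If $c(u)=a(e_r+b)$, then $Q^{\rm R}_\delta(u)=n^{-1}\int m+(1-1/n)U(a,b)$.

By (B.2), it suffices to show on $\Omega_n$ that $U(a^\circ,0)-U(a,b)$ is bounded away from zero on the set
$$\delta/4\le|b|\le4\delta,\qquad a\in[1/2,2],\qquad|a-a^\circ|\lesssim\nu_n\delta+\delta^2 .$$
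Define
$$\mathcal E_\delta:=\int m(t)\min(1,\delta^2t^2)|\varphi_r(t)|^2dt,\qquad x_\delta:=\frac{\sqrt{\mathcal N_\delta}}{n\mathcal E_\delta},$$
where $\mathcal N_\delta:=1$, $\log n$ or $1/\delta$ according as $\gamma=2$, $3/2$ or $0$. Since $m\gtrsim1$ on $|t|\le\delta^{-2/3}$, (2.1) gives, for all three values of $\gamma$,
$$\mathcal E_\delta\gtrsim\delta^2J_{g_r}(\delta^{-2/3})\gtrsim\delta^{(2+4s)/3}.\tag{B.3}$$

*The drift.* By Lemma A.1(ii), for $|b|\ge\delta/4$,
$$\mathrm E[U(a,0)-U(a,b)]=\int m^a(t)|\varphi_r(t)|^2\Big(1-\prod_{k\ne r}|\varphi_k(tb_k)|^2\Big)dt\gtrsim\mathcal E_\delta.\tag{B.4}$$

*The fluctuations.* Let $F(a,b)$ be $U(a,b)-U(a,0)$ minus its expectation. Let $A$ be a nonempty set of indices $k\ne r$. Both $\partial_AU$ and $\partial_a\partial_AU$ are $U$-statistics with a symmetric kernel of the form
$$\mathsf k(z,\tilde z)=\prod_{k\in A}(z_k-\tilde z_k)\int\tilde m(t)(\mathrm it)^{|A|}e^{\mathrm it(e_r+b)'(z-\tilde z)}dt,$$
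where $\tilde m$ is even and $|\tilde m|\lesssim m$.

Let $\tilde Z$ be an independent copy of $Z$. Integrate first over $Z_r$, using $g_r\le B$ and Plancherel's identity. Then use $\mathrm E\prod_{k\in A}(Z_k-\tilde Z_k)^2=2^{|A|}$. This gives
$$\mathrm E\,\mathsf k(Z,\tilde Z)^2\lesssim\int m^2t^{2|A|}dt .$$
Integrating out $\tilde Z_r$ multiplies the Fourier integrand by $\overline{\varphi_r(t)}$. Jensen's inequality and the same computation therefore give
$$\mathrm E\big(\mathrm E[\mathsf k(Z,\tilde Z)\mid Z]\big)^2\lesssim\int m^2t^{2|A|}|\varphi_r|^2dt .$$

Since $1\le|A|\le p-1$, we have $(\delta t)^{2|A|}m^2\le m\min(1,\delta^2t^2)$ and
$$\int(\delta t)^{2|A|}m^2dt\le\delta^2\int t^2(1+\delta^{2/3}|t|)^{-2\gamma}(1+\delta|t|)^{-4}dt\lesssim\mathcal N_\delta .$$
By Hoeffding's variance formula, each of these $U$-statistics has variance $\lesssim\delta^{-2|A|}(\mathcal E_\delta/n+\mathcal N_\delta/n^2)$.

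Apply Lemma A.1(i) with origin $(a,b)=(1,0)$. The term involving $\partial_a$ alone vanishes, because $F(a,0)=0$. We obtain
$$\mathrm E\sup_{a\in[1/2,2],\,|b|\le4\delta}F(a,b)^2\lesssim\frac{\mathcal E_\delta}n+\frac{\mathcal N_\delta}{n^2}\le\mathcal E_\delta^2(x_\delta+x_\delta^2).\tag{B.5}$$

*The change of scale.* We have $|U(a,0)-U(a^\circ,0)|\lesssim(\nu_n\delta+\delta^2)\int m|\hat R(t,0)|dt$. Since $\hat R\ge-1/(n-1)$, we have $\mathrm E|\hat R(t,0)|\le|\varphi_r(t)|^2+2/(n-1)$. Also, $\int|\varphi_r|^2\le2\pi B$ and $\int m\lesssim1/\delta$. The expectation of this bound, divided by $\mathcal E_\delta$, is therefore at most a constant times
$$\frac{\nu_n\delta+\delta^2}{\mathcal E_\delta}\Big(1+\frac1{n\delta}\Big)\le(\log\log n)\Big(\frac{\delta^2}{\mathcal E_\delta}\Big)^{1/2}x_\delta^{1/2}+\frac{\delta^2}{\mathcal E_\delta}+x_\delta.\tag{B.6}$$
By (B.3), $\delta^2/\mathcal E_\delta\lesssim\delta^{4(1-s)/3}$. Since $\delta\le1/\log n$, the coefficient of $x_\delta^{1/2}$ is bounded.

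Combining (B.4)–(B.6) with Markov's inequality yields
$$\mathrm P\big[\Omega_n\cap\{\text{(A.1) fails at }\delta\}\big]\lesssim x_\delta^{1/2}+\delta^{4(1-s)/3}.\tag{B.7}$$
This bound is trivial when $x_\delta>1$.

*Summation over the steps.* We sum (B.7) over the $\delta_j\ge K\rho_n$, where $\rho_n=\rho_n(s)$ and $K\ge1$. The second terms sum to $o(1)$. We need two further bounds on $\mathcal E_\delta$. If $\gamma=0$, then
$$\mathcal E_\delta\gtrsim\delta^2J_{g_r}(1/\delta)\gtrsim\delta^{2s}.\tag{B.8}$$
If $\gamma=3/2$, then $m(t)\gtrsim\int_{\delta^{-2/3}}^{1/\delta}\mathbf 1\{|t|\le T\}(\delta^{2/3}T)^{-3/2}\,dT/T$, and hence
$$\mathcal E_\delta\gtrsim\delta\int_{\delta^{-2/3}}^{1/\delta}T^{-1/2-2s}\,dT.\tag{B.9}$$

- If $s>1/4$, only $\gamma=2$ occurs, and (B.3) gives $x_\delta\lesssim(\rho_n/\delta)^{(2+4s)/3}$.
- If $s=1/4$, the steps with $\gamma=2$ have $x_\delta\lesssim1/(n\delta)$ and contribute $o(1)$ in total. The others have $\gamma=3/2$, and (B.9) gives $\mathcal E_\delta\gtrsim\delta\log n$. Thus $x_\delta\lesssim\rho_n/\delta$.
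- If $s<1/4$, the steps with $\gamma=2$ again contribute $o(1)$. There are $O(\log\log n)$ steps with $\gamma=3/2$. For these, (B.9) gives $\mathcal E_\delta\gtrsim\delta^{1/2+2s}$, so $x_\delta\lesssim n^{2s-1/2}(\log n)^{3/2}$, and they too contribute $o(1)$. For $\gamma=0$, (B.8) gives $x_\delta\lesssim(\rho_n/\delta)^{(1+4s)/2}$.

In every case the sum is $\lesssim K^{-1/4}+o(1)$. Lemma A.2 proves (i).

**(ii)** For $\tau\in\mathcal T$, put $x^\circ:=a^\circ(\tau-\bar Z_r)$ and $\theta^\circ:=(u^\circ,x^\circ)$. By Lemma A.4(iii), with probability tending to one, the starting value is within $\delta_0$ of one of these finitely many points. It therefore suffices to study (A.1) for a fixed $\tau$.

Put $\lambda:=\delta/8$. For $\theta=(u,x)$ and $c=c(u)$, define
$$a:=c_r,\qquad b:=c_{-r}/\lambda,\qquad v:=(x+c'\bar Z-a\tau)/\lambda .$$
Then $Q_\delta^{\rm S}(\theta)=|n^{-1}\sum_if_{a,b,v}(Z^i)|$, where
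$$f_{a,b,v}(z):=\psi\big(a(z_r-\tau)/\lambda+b'z_{-r}-v\big).$$
We have $\lambda v=x-x^\circ+(c-a^\circ e_r)'\bar Z-(a-a^\circ)\tau$. By (B.2), it follows that $|\theta-\theta^\circ|=(1+o(1))\lambda|(b,v)|$ on $\Omega_n$. The region on the left of (A.1) is therefore contained in $\{3\le|(b,v)|\le25\}$.

*The drift.* With $\sigma$ as in the proof of Lemma A.3, define the continuous function $\Psi(w):=\int\psi(y-w)\sigma(y)dy$. For $w>1$, integration by parts gives
$$\Psi(w)=\frac{\kappa_+\beta}4\int_{-1}^1(1-y^2)^2(w+y)^{\beta-1}dy ,$$
and there is a similar formula for $w<-1$. On each of these half-lines, $|\Psi|$ is either zero or strictly decreasing in $|w|$. These formulas show that $\Psi\not\equiv0$ if $\beta\ne0$, while $\Psi(0)\neq0$ for a jump. Hence $\Psi_*:=\max|\Psi|$ is positive and is attained only in $[-1,1]$, at $v_*$, say.

If $|\mathrm E\Psi(v-b'Z_{-r})|=\Psi_*$, then $|v-b'Z_{-r}|\le1$ almost surely. Taking second moments gives $v^2+|b|^2\le1$. By compactness, there is thus $\eta>0$ such that
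$$\sup_{3\le|(b,v)|\le25}|\mathrm E\Psi(v-b'Z_{-r})|\le\Psi_*-5\eta.\tag{B.10}$$

Put $w:=v-b'Z_{-r}$. Since $\int\psi=0$,
$$\mathrm E[f_{a,b,v}(Z)\mid Z_{-r}]=\frac\lambda a\int\psi(y-w)\{g_r(\tau+\lambda y/a)-\kappa_0\}dy .$$
By (S1), this expression divided by $\lambda^{1+\beta}$ tends to $\Psi(w)$ as $\lambda\to0$ and $a\to1$, locally uniformly in $w$. For $|(b,v)|\le25$, the same ratio is $\lesssim1+|Z_{-r}|$ in absolute value on the event $\lambda(1+|Z_{-r}|)\le\varepsilon$, where $\varepsilon$ is a small constant. The complementary event has probability $O(\lambda^2)=o(\lambda^{1+\beta})$, and $\psi$ is bounded. Dominated convergence gives
$$\sup_{|(b,v)|\le25}\big|\lambda^{-1-\beta}\mathrm Ef_{a,b,v}(Z)-\mathrm E\Psi(v-b'Z_{-r})\big|\to0.\tag{B.11}$$

*The fluctuations.* Since $\psi$ is piecewise polynomial, the functions $f_{a,b,v}$ with $a\in[1/2,2]$ and $|(b,v)|\le25$ form a VC-subgraph class whose index depends only on $p$. An envelope is $\mathbf 1\{|z_r-\tau|\le52\lambda(1+|z_{-r}|)\}$.

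By (S1), $\mathrm P[|Z_r-\tau|\le y]\lesssim y^{2+2\beta-\alpha}$ for all $y>0$, and this exponent lies in $(0,2)$. The envelope therefore has second moment $\lesssim\lambda^{2+2\beta-\alpha}$.

For a VC-subgraph class, the expected maximal deviation of empirical means from their expectations is at most $Cn^{-1/2}$ times the $L^2$ norm of the envelope, with $C$ depending only on the index [20, Theorems 2.6.7 and 2.14.1]. The maximal deviation thus exceeds $\eta\lambda^{1+\beta}$ with probability $\lesssim(n\delta^\alpha)^{-1/2}$.

Outside this event, on $\Omega_n$ and for large $n$, (B.10) and (B.11) bound the left side of (A.1) by $(\Psi_*-3\eta)\lambda^{1+\beta}$. The right side is at least $Q^{\rm S}_\delta(u^\circ,x^\circ+\lambda v_*)\ge(\Psi_*-2\eta)\lambda^{1+\beta}$. The failure probabilities over the $\delta_j\ge Kn^{-1/\alpha}$ sum to $\lesssim K^{-\alpha/2}$, and Lemma A.2 proves (ii). ∎

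### B.5. Proof of Theorem 4.1

Part (iv) follows from $|\hat u_r-\tilde u_r|\le\nu_n$, Proposition 4.1 and (B.2). Part (iii) follows from Lemma A.4(i), Proposition 4.1 and (B.2).

For the other two parts, put $\Delta_0(c,\ell):=\sup_xD_\ell(G_c;x)^{1/2}$. The Vapnik–Chervonenkis relative deviation inequalities [3, Theorem 5.1] imply that, for a VC class of sets $A$,
$$\sup_A\big|P_n(A)^{1/2}-P(A)^{1/2}\big|\lesssim(\log n/n)^{1/2}$$
with probability tending to one, uniformly in $P$. Here $P_n$ is the empirical measure of a sample from $P$. Applied to slabs in $\mathbb R^p$, this gives
$$\sup_{u,\ell}|\Delta(u,\ell)-\Delta_0(c(u),\ell)|\lesssim(\log n/n)^{1/2}.\tag{B.12}$$
We work on the intersection of this event with $\Omega_n$. In particular, $u^\circ\in\mathcal U$.

**(i)** Let $u\in\mathcal U$ and $a=c_r(u)$. By (2.3),
$$\Delta_0(c(u),\hat\ell)\le\Delta_0(e_r,\hat\ell/a)=\Delta_0(c(u^\circ),\hat\ell a^\circ/a),$$
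and $a^\circ/a\in[1/2,2]$. In view of (B.12), condition (4.3) cannot hold for large $n$ if $u^\circ$ is admissible in its second supremum. So (4.3) implies $|\hat u_r^{\rm S}-u^\circ|\le\hat\varepsilon$.

By Lemma A.4(ii) and (4.2), with probability tending to one uniformly, the row is flagged and $\hat\varepsilon=o(\rho_n(s))$. Whichever candidate is chosen, it therefore satisfies the bound of Proposition 4.2(i). As $\rho_n(s)=o(n^{-1/2})$, Proposition 4.1 shows that the candidate is retained with probability tending to one. The claim follows from (B.2).

**(ii)** By Lemma A.4(iii), with probability tending to one, the row is flagged and $\hat\varepsilon=n^{-5/(4\alpha+2)+o(1)}$. By (4.2) and Proposition 4.2(ii), we then have
$$n^{-1/2}\log n=o(\hat\ell^{\alpha/2})\qquad\text{and}\qquad|\hat u_r^{\rm S}-u^\circ|=o_{\rm P}(\hat\varepsilon).$$
Taking $u=u^\circ$ and using Lemma A.3(iii) and (B.12), we see that the left side of (4.3) is $\gtrsim\hat\ell^{\alpha/2}$.

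With probability tending to one, every $u$ in the second supremum has $|c_{-r}|\ge\hat\varepsilon/2=\hat\ell(\log n)/2$, where $c=c(u)$. For such a $c$, some $|c_k|$ with $k\ne r$ is $\gtrsim\hat\ell\log n$. Each $G_k$ is uniformly continuous. Hence, for fixed $K$, the law of $c_{-r}'Z_{-r}$ gives mass $o(1)$ to every interval of length $K\hat\ell$, uniformly in $c$ and in the interval.

Insert this in (2.3) and use Lemma A.3(iii). For every $\varepsilon>0$, we obtain $\Delta_0(c,\ell)^2\lesssim(\varepsilon+o(1))\hat\ell^\alpha$, uniformly over these $c$ and over $\ell\in[\hat\ell/2,2\hat\ell]$. By (B.12), the right side of (4.3) is thus $o_{\rm P}(\hat\ell^{\alpha/2})$.

It follows that (4.3) holds with probability tending to one. The candidate is then $\hat u_r^{\rm S}$, and it is retained with probability tending to one because $n^{-1/\alpha}=o(n^{-1/2})$. Proposition 4.2(ii) and (B.2) complete the proof. ∎
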